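# When Can SLOACI Be Improved? A Sharp Smoothness Threshold at d/8

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate outcomes can make an adaptive experiment more precise. The SLOACI design of Fan, Wang and Wei attains the Neyman–Hahn variance for the average treatment effect in a homoskedastic partially linear model whose regression functions are $\beta$-Hölder, $\beta\le1$, in $d$ covariates. We determine whether any adaptive design and estimator can do better in that model. The criterion is local asymptotic minimax risk at bounded, nondegenerate laws interior to the model. If $\beta<d/8$, no improvement is possible at any such law. If $\beta\ge d/8$, there are laws with non-Gaussian errors at which the variance can be reduced by an arbitrarily large factor. At these laws the Neyman allocation loses an arbitrarily large factor whatever estimator is used. We also find the exact minimax constant for $\beta\notin\{d/2,d/4,d/6,d/8\}$, assuming skewed surrogates when $d/8<\beta<d/4$, and attain it without knowledge of the law. When the outcome variance is unrestricted, the threshold for improvement is $d/6$.

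## 1 Introduction

An adaptive experiment revises its treatment probabilities as data arrive. Its usual target is Hahn's (1998) variance bound for the average treatment effect (ATE), evaluated at the Neyman allocation.

Fan, Wang and Wei (2025), hereafter FWW, bring surrogate outcomes into this problem. In their model, each potential outcome is a smooth function of the covariates, plus a multiple of a surrogate, plus an error. The outcome errors and the surrogate errors have constant conditional variances. Their design, SLOACI, attains the Neyman–Hahn variance $\varsigma_*^2$ with regret $\widetilde O(T^{d/(2\beta+d)})$, and they treat $\varsigma_*^2$ as the efficiency bound.

Hahn's bound, however, is derived for an unrestricted model. The restrictions of FWW supply additional mean-zero statistics that may serve as control variates. These statistics involve the unknown regression functions, so it is unclear which of them can be used. Two examples, verified in Section S.3, show what is at stake. In both, $t>0$ is small and the product $H$ of the two surrogate errors is a random sign.

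**Example 1.** The treated arm has error variance $t^2$. The control arm has error variance 1, and the direction of its skewness is $H$. This law satisfies the model of FWW, and $\varsigma_*^2>1$. Under the Neyman allocation, no estimator has normalized local minimax risk below $t$. If $\beta>d/8$, a balanced allocation achieves $5t^2$. If $\beta<d/8$, no design and estimator achieves less than $\varsigma_*^2$.

**Example 2.** Allow heteroskedastic outcomes, and let assignments depend on the surrogates. The treated arm has error variance $t^2$ when $H=1$, the control arm has error variance $t^2$ when $H=-1$, and the variances are otherwise 1. For $\beta<d/6$ the minimax constant is $(1+t)^2$, attained by treating units with $H=1$ with probability $t/(1+t)$. For $\beta>d/6$ it is $4t^2$, approached by treating the same units with probability tending to one.

We explain these examples through matching lower and upper bounds over all adaptive designs. Each control variate has an order $j\in\{1,2,3,4\}$. Under the conditions of Section 3, it can be used when $\beta>d/(2j)$ and cannot when $\beta<d/(2j)$. The last one to survive multiplies a second-moment restriction on the outcome by a second-moment restriction on the surrogates. It has order four, which gives the threshold $d/8$. For Lipschitz regressions, the variance of SLOACI is therefore optimal at all bounded, nondegenerate interior laws exactly when $d\ge9$.

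### 1.1 Literature review

Armstrong (2022) and Li and Simchi-Levi (2026) show that adaptive assignment cannot beat the optimized Hahn bound when the outcome laws are unrestricted. Their least favorable submodels need not satisfy the restrictions of FWW.

It is classical that restrictions can lower a tangent-space efficiency bound (Ai and Chen, 2012; Chen and Santos, 2018). Chen and Xie (2025) and Kim (2026) give causal applications, and Wang and Leblanc (2008) use constant variance and skewness to improve on least squares. Ritov and Bickel (1990) show that tangent-space bounds need not be attainable. Our question is which constant is attainable, and by which design.

Several ingredients of our proofs come from earlier work. That a rough mean can imitate a change of variance is the idea behind the lower bounds of Wang et al. (2008) and Shen et al. (2020), who also use local differences. Robins et al. (2009) use mixtures over small cells. Our control variates are related to projected scores, higher-order influence functions and higher-order orthogonal moments (Waterman and Lindsay, 1996; Robins et al., 2008; Bonhomme et al., 2024). Escanciano and Terschuur (2026) study the variance cost of second-order orthogonality. Estimating the linear coefficient through skewed residuals follows Mackey et al. (2018), and our design duality is in the spirit of Elfving (1952).

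Section 2 defines the problem, the bounds and the procedure. Section 3 states the results, and Section 4 lists what remains open. All proofs are in the supplementary material.

## 2 Methodology

### 2.1 Formulation of the model and the designs

Units are independent and identically distributed. Each has covariates $X\in[0,1]^d$, surrogates $S=(S(0),S(1))$ and potential outcomes $Y(0),Y(1)$. Write $W=(X,S)$. Following FWW, assume for $z\in\{0,1\}$ that

$$S=m_S(X)+\xi,\qquad E(\xi\mid X)=0,\qquad E(\xi\xi^\top\mid X)=\operatorname{diag}(s_0^2,s_1^2),\tag{1}$$

$$Y(z)=m_z(X)+\gamma_zS(z)+\varepsilon_z,\qquad E(\varepsilon_z\mid W)=0,\tag{2}$$

$$E(\varepsilon_z^2\mid W)=\sigma_z^2.\tag{3}$$

Here $\xi=(\xi_0,\xi_1)$. As in FWW, the errors need not be independent of the covariates. The target is $\tau=E\{Y(1)-Y(0)\}$. We put $\mu_z(W)=E\{Y(z)\mid W\}$.

**Condition 1.** Fix $0<\beta\le1$, $L,K>0$ and $B>1$.

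1. The functions $m_{S,z}$ and $m_{Y,z}=m_z+\gamma_zm_{S,z}$ are $\beta$-Hölder with constant $L$.
2. $X$ has a continuous density with values in $[1/B,B]$, and $|\gamma_z|\le B$.
3. $E\{\exp(S(z)^2/K^2)\mid X\}\le2$, and the same holds for $Y(z)$.

Let $\mathcal M_2$ consist of the laws satisfying (1)–(3) and Condition 1. Let $\mathcal M_1$ be the model obtained by dropping (3). In $\mathcal M_p$, define the residuals

$$e_{z1}=\varepsilon_z,\qquad e_{z2}=\varepsilon_z^2-\sigma_z^2,\qquad h_\nu=\xi^\nu-E\xi^\nu\quad(\nu\in\mathbb N_0^2,\ 1\le|\nu|\le2).$$

The index $r$ in $e_{zr}$ always runs over $1,\dots,p$. Terms involving $e_{z2}$ are omitted when $p=1$.

**Definition 1.** A law is *regular* if:

- $S$ and the $Y(z)$ are bounded;
- Condition 1 holds with strictly smaller values of $L,B,K$;
- the eigenvalues of $E(hh^\top\mid X)$ and $E(e_ze_z^\top\mid W)$ are bounded away from zero, where $h=(h_\nu)$ and $e_z=(e_{zr})$.

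It is *skewed* if, for each $z$, some $E(\xi_z\xi^\nu\mid X)$ with $|\nu|=2$ is not almost surely zero.

Let $V$ be what is known about a unit before assignment: nothing, $X$, or $W$. The first case, in which $V$ is constant, is the main setting of FWW. A *design* draws $Z_t$ with a probability depending on $V_t$ and the past, and then observes $W_t$ and $Y_t=Y_t(Z_t)$.

Let $\mathcal B_\delta(P)$ contain those $Q\in\mathcal M_p$ under which each $(W,Y(z))$ is within total variation distance $\delta$ of its law under $P$. Define

$$\overline{\mathcal R}(P)=\lim_{\delta\downarrow0}\limsup_{T\to\infty}\ \inf_{\text{design},\,\hat\tau}\ \sup_{Q\in\mathcal B_\delta(P)}T\,E_Q\{\hat\tau-\tau(Q)\}^2 .$$

The estimator is arbitrary and may be biased. Define $\underline{\mathcal R}(P)$ with $\liminf$, and write $\mathcal R(P)$ when the two agree. Let $\underline{\mathcal R}_\pi(P)$ be the lower risk when assignments are drawn independently with a fixed probability $\pi(V)$.

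### 2.2 The oracle problem

Fix a regular $P$. Let $\mathbb H$ be the Hilbert space of square-integrable triples $\psi=(\psi_\circ,\psi_0,\psi_1)$ in which $\psi_\circ$ is a mean-zero function of $W$ and $\psi_z=\sum_ra_{zr}(W)e_{zr}$. Its inner product is the sum of the three $L^2(P)$ inner products.

For an allocation $\pi_1=\pi(V)\in(0,1)$ and $\pi_0=1-\pi_1$, put $I_z=1\{Z=z\}/\pi_z(V)$. The observable score $\Phi(\psi)=\psi_\circ+I_0\psi_0+I_1\psi_1$ has variance

$$\ell(\pi,\psi)=E\psi_\circ^2+\sum_zE\{\psi_z^2/\pi_z(V)\}.$$

Pointwise minimization gives

$$\|\psi\|_*^2:=\inf_\pi\ell(\pi,\psi)=E\psi_\circ^2+E\big\{E(\psi_0^2\mid V)^{1/2}+E(\psi_1^2\mid V)^{1/2}\big\}^2.\tag{4}$$

The augmented inverse probability weighted (AIPW) score corresponds to

$$\psi^*=(\mu_1-\mu_0-\tau,\,-\varepsilon_0,\,\varepsilon_1).$$

Put $\varsigma_*^2=\|\psi^*\|_*^2$. For $p=2$ this is the benchmark $\operatorname{var}(\mu_1-\mu_0)+(\sigma_0+\sigma_1)^2$ of FWW, attained at $\pi^*=\sigma_1/(\sigma_0+\sigma_1)$.

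We now define the control variates. Let $\mathcal P_j=L^2(W)$ for $j\le0$. For $j\ge1$, let $\mathcal P_j$ consist of the square-integrable sums $\sum_{|\nu|\ge j}c_\nu(X)h_\nu$. Thus $\mathcal P_j=\{0\}$ for $j\ge3$.

**Definition 2.** For $0\le k\le p+2$, let $\mathcal N_k$ consist of the $\varphi\in\mathbb H$ of the form

$$\varphi_\circ=\sum_{|\nu|=2}c_\nu(X)h_\nu,\qquad\varphi_z=\sum_ra_{zr}e_{zr},\qquad a_{zr}\in\mathcal P_{k+1-r},$$

where $\varphi_\circ=0$ if $k\ge2$, and

$$Ec_{(2,0)}=Ec_{(0,2)}=0,\qquad E(a_{z1}\mid X)=0,\qquad E(a_{z1}\xi_z)=0,\qquad Ea_{z2}=0.\tag{5}$$

The oracle variance at level $k$ is

$$\mathcal V_k(P)=\inf_{\varphi\in\mathcal N_k}\|\psi^*+\varphi\|_*^2 .$$

We have $\mathcal V_0\le\dots\le\mathcal V_{p+2}=\varsigma_*^2$. The conditions (5) express orthogonality to the unknown parameters, so $\mathcal V_0$ is the value suggested by a tangent-space calculation.

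### 2.3 A warm-up: where d/8 comes from

Take five distinct units $i,j,j',l,l'$ with nearby covariates. Fix $z$, and put $R_i=Y_i(z)-\gamma_zS_i(z)$. Define

$$\hat e_{z1}=I_{z,i}I_{z,j}(R_i-R_j),\qquad\hat e_{z2}=I_{z,i}I_{z,j}I_{z,j'}\{(R_i-R_j)(R_i-R_{j'})-\sigma_z^2\}.$$

If $\xi^\nu=\xi_a$, put $\hat h_\nu=S_i(a)-S_l(a)$. If $\xi^\nu=\xi_a\xi_b$, put

$$\hat h_\nu=\{S_i(a)-S_l(a)\}\{S_i(b)-S_{l'}(b)\}-s_a^2\,1\{a=b\}.$$

These quantities are observable once $\vartheta=(s_z^2,\gamma_z,\sigma_z^2)_{z=0,1}$ is given.

Conditionally on all the $W$'s, the mean of $\hat e_{zr}$ is a product of $r$ increments of $m_z$. It does not involve the surrogates. Conditionally on all the $X$'s, the mean of $\hat h_\nu$ is a product of $|\nu|$ increments of $m_S$. Hence the conditional mean of $\hat h_\nu\hat e_{z2}$, with $|\nu|=2$, is a product of four increments. At spacing $T^{-1/d}$ it is $O(T^{-4\beta/d})$, which is $o(T^{-1/2})$ when $\beta>d/8$.

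### 2.4 The procedure

An *atom* is one of the following expressions, with $f$ and $c$ bounded and continuous.

| Type | Expression | Order |
|---|---|---|
| I | $f(W_i)\hat e_{zr}$ | $r$ |
| II | $c(X_i)\hat h_\nu\hat e_{zr}$ | $\lvert\nu\rvert+r$ |
| III | $c(X_i)\hat h_\nu$, with $\lvert\nu\rvert=2$ | $2$ |

For a batch of $n$ units, let $M=\lfloor\log n\rfloor$ and divide $[0,1]^d$ into $\lfloor(n/M^2)^{1/d}\rfloor^d$ equal cubes. Within each cube, form blocks of $M$ units in order of arrival. At most $n/M$ units are left over. For an atom $A$, put

$$\mathbb U(A)=\frac1n\sum_{i\text{ in a block}}\ \operatorname*{avg}_{j,j',l,l'}A,$$

where the average is over ordered choices of four other members of the block of $i$.

A *candidate at level $k$* consists of:

- an allocation $\pi(V)$ bounded away from 0 and 1;
- working regressions $\tilde\mu_0(W),\tilde\mu_1(W)$;
- finitely many atoms, each of order greater than $k$;
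- a rational $\kappa_0>0$ and, for each $z$, an instrument $c_z^\circ(X)h_{\nu_z}$, where $|\nu_z|=1$ if $k\le1$ and $|\nu_z|=2$ otherwise.

The allocation, working regressions and coefficient functions are polynomials with rational coefficients, clipped to rational intervals. There are countably many candidates, and we enumerate them.

A candidate assigns treatments independently with probability $\pi(V_i)$. It estimates $s_z^2,\gamma_z,\sigma_z^2$, in that order, by solving $\mathbb U(A^\circ)=0$ for the respective *reference atoms*

$$\hat h_\nu\ \ (\xi^\nu=\xi_z^2),\qquad c_z^\circ(X_i)\hat h_{\nu_z}\hat e_{z1},\qquad\hat e_{z2}.\tag{6}$$

Each equation is linear in its unknown. The solution is clipped to a fixed interval containing all parameter values in the model with margin one. It is set to zero if the slope vanishes.

Let $-\hat D_z$ be the slope of the equation for $\gamma_z$, and put $\chi(D)=\prod_z\min\{1,(|D_z|/\kappa_0-1)_+\}$. The candidate's estimate is

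$$\hat\tau_n=\frac1n\sum_{i=1}^n\big[\tilde\mu_1-\tilde\mu_0+I_1(Y-\tilde\mu_1)-I_0(Y-\tilde\mu_0)\big]_i+\chi(\hat D)\sum_A\mathbb U(A)\big|_{\vartheta=\hat\vartheta}.\tag{7}$$

**Algorithm 1.** Take integers $N,R,J$ growing slowly with $T$, as specified in Section S.2.3. Let $n=\lfloor T/(NR+J)\rfloor$.

1. Run each of the first $N$ candidates on $R$ fresh batches of $n$ units.
2. Select the candidate whose $R$ estimates have the smallest sample variance.
3. Run it on $J$ fresh batches, and output the average of these $J$ estimates.

The algorithm depends on $k$ and the model constants, but not on $P$.

## 3 Theoretical investigation

Throughout, $p\in\{1,2\}$, $0\le k\le p+2$, and $V$ is any of the three choices in Section 2.1.

### 3.1 The exact efficiency bound

**Theorem 1.** Suppose $2k\beta<d$. For every regular $P\in\mathcal M_p$,

$$\underline{\mathcal R}(P)\ge\mathcal V_k(P).$$

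For every allocation $\pi$ bounded away from 0 and 1, also $\underline{\mathcal R}_\pi(P)\ge\inf_{\varphi\in\mathcal N_k}\ell(\pi,\psi^*+\varphi)$.

**Theorem 2.** Suppose $2(k+1)\beta>d$ or $k=p+2$. Let $P\in\mathcal M_p$ be regular, and also skewed if $2\le k\le p+1$. Algorithm 1 at level $k$ satisfies

$$\lim_{\delta\downarrow0}\limsup_{T\to\infty}\sup_{Q\in\mathcal B_\delta(P)}T\,E_Q\{\hat\tau-\tau(Q)\}^2\le\mathcal V_k(P).$$

At every regular $P$, skewed or not, the left side is at most $\varsigma_*^2(P)$.

Table 1 combines the two theorems for the model of FWW.

**Table 1.** The minimax constant in $\mathcal M_2$ at a regular law. The two starred rows assume a skewed law.

| Smoothness | $\mathcal R(P)$ | Coefficient of $\varepsilon_z$ | Coefficient of $\varepsilon_z^2-\sigma_z^2$ |
|---|---|---|---|
| $\beta>d/2$ | $\mathcal V_0$ | $L^2(W)$ | $L^2(W)$ |
| $d/4<\beta<d/2$ | $\mathcal V_1$ | $\mathcal P_1$ | $L^2(W)$ |
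| $d/6<\beta<d/4$ (∗) | $\mathcal V_2$ | $\mathcal P_2$ | $\mathcal P_1$ |
| $d/8<\beta<d/6$ (∗) | $\mathcal V_3$ | $0$ | $\mathcal P_2$ |
| $\beta<d/8$ | $\varsigma_*^2$ | $0$ | $0$ |

### 3.2 How far SLOACI can be improved

**Theorem 3.** Let $\beta_2=d/8$ and $\beta_1=d/6$.

1. If $\beta<\beta_p$, then $\mathcal R(P)=\varsigma_*^2(P)$ at every regular $P\in\mathcal M_p$.
2. If $\beta\ge\beta_p$, then for every $\eta>0$ there are a constant $K$ and a regular $P\in\mathcal M_p$, with $\gamma_0,\gamma_1\ne0$, such that $\overline{\mathcal R}(P)\le\eta\,\varsigma_*^2(P)$. For $p=2$, the law can be chosen so that also $\overline{\mathcal R}(P)\le\eta\,\underline{\mathcal R}_{\pi^*}(P)$ and $\underline{\mathcal R}_{\pi^*}(P)>0$.

The expected regret of FWW equals $T^2E(\hat\tau-\tau)^2-T\varsigma_*^2$, and it is nonnegative within their AIPW class. Under Theorem 2, Algorithm 1 makes this quantity at most $-(\varsigma_*^2-\mathcal V_k)T+o(T)$. This does not contradict their variance formula or their regret bound. It identifies when their benchmark is a lower bound for all procedures.

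**Remark 1.** In $\mathcal M_2$, any gain requires asymmetry. Suppose the conditional third moments of $\xi$ and of the $\varepsilon_z$ vanish. Then $\varphi_\circ$ is orthogonal to $\psi^*_\circ$, and $E(\psi_z^2\mid W)\ge\sigma_z^2(\pm1+a_{z1})^2$ for $\psi=\psi^*+\varphi$. Jensen's inequality in (4) gives $\mathcal V_0=\varsigma_*^2$.

### 3.3 The role of smoothness and skewness

All four thresholds in Table 1 can be visible at one law.

**Proposition 1.** Let $V$ be constant. For $K$ large enough, there is a regular skewed $P\in\mathcal M_2$ with $\mathcal V_0<\mathcal V_1<\mathcal V_2<\mathcal V_3<\mathcal V_4$.

The skewness assumption cannot simply be deleted from Theorem 2. At a symmetric law, the projection formula can fail by any factor, because arbitrarily small skewness in nearby laws removes the entire gain.

**Proposition 2.** Let $V$ be constant and $d/6<\beta<d/4$. For $K$ large enough and every $\eta>0$, there is a regular $P\in\mathcal M_1$ with symmetric surrogate errors such that $\mathcal V_2(P)\le\eta\,\varsigma_*^2(P)$ but $\mathcal R(P)=\varsigma_*^2(P)$.

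## 4 Discussion

Three questions remain. *First*, we do not give the exact constant at the critical values $\beta=d/(2j)$, or at general unskewed laws in the starred ranges. Theorem 3 does include its critical value. *Second*, we keep the restriction $\beta\le1$ of FWW and take $\beta$ as known. *Third*, Algorithm 1 is built to prove attainability. We make no claim about its finite-sample performance, and its gains depend on the model restrictions being correct.

---

# Supplementary Material

## S.1 Proof of Theorem 1

### S.1.1 Directions and duality

Define the dual residuals

$$(h_\nu^\dagger)=E(hh^\top\mid X)^{-1}h,\qquad(e_{zr}^\dagger)=E(e_ze_z^\top\mid W)^{-1}e_z.$$

By regularity they are bounded. They have conditional mean zero and are conditionally biorthogonal to $h$ and $e_z$.

Let $\mathcal Q$ be the set of bounded $q(W)$ with $E(q\mid X)=0$ and $E(qh\mid X)=0$. The projection onto $L^2(X)\oplus\mathcal P_1$ preserves boundedness. Hence $\mathcal Q$ is dense in the orthogonal complement of that space.

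We identify a mean-zero function of $W$ with an element of the $\circ$ component of $\mathbb H$, and a multiple of $e_{zr}^\dagger$ with an element of the $z$ component. Below, $c$ ranges over Lipschitz functions and $q$ over $\mathcal Q$. The *ordinary directions* are

$$c(X)-Ec,\quad q,\quad c(X)h_\nu^\dagger\ (|\nu|=1),\quad h^\dagger_{(2,0)},\quad h^\dagger_{(0,2)},\quad c(X)e_{z1}^\dagger,\quad S(z)e_{z1}^\dagger,\quad e_{z2}^\dagger.$$

The *hidden directions* are

$$c(X)h_\nu^\dagger,\qquad c(X)e_{zr}^\dagger,\qquad q\,e_{zr}^\dagger,\qquad c(X)h_\nu^\dagger e_{zr}^\dagger,\tag{S.1}$$

with orders $|\nu|$, $r$, $r$ and $|\nu|+r$. Let $\mathcal T_k$ be the linear span of the ordinary directions and the hidden directions of order at most $k$.

**Lemma S.1.** $\mathcal T_k^\perp\subset\mathcal N_k$.

*Proof.* Let $\varphi\perp\mathcal T_k$. The first two ordinary directions force $\varphi_\circ=\sum_\nu c_\nu(X)h_\nu$. The next three give $c_\nu=0$ for $|\nu|=1$ and $Ec_{(2,0)}=Ec_{(0,2)}=0$. The last three give the other conditions in (5).

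If $k\ge2$, the first hidden direction gives $\varphi_\circ=0$. If $k\ge r$, the second and third give $a_{zr}\in\mathcal P_1$. The fourth then removes the terms of $a_{zr}$ with $|\nu|\le k-r$, so $a_{zr}\in\mathcal P_{k+1-r}$. If $k<r$, this membership is automatic. ∎

Define the norm $\|g\|_I^2=Eg_\circ^2+E\max_zE(g_z^2\mid V)$.

**Proposition S.1.** If $2k\beta<d$, then $\underline{\mathcal R}(P)\ge\langle\psi^*,g\rangle^2/\|g\|_I^2$ for every nonzero $g\in\mathcal T_k$.

We first deduce Theorem 1. By Proposition S.1, the functional $\langle\psi^*,\cdot\rangle$ on $(\mathcal T_k,\|\cdot\|_I)$ has norm at most $\underline{\mathcal R}(P)^{1/2}$. Extend it to $\mathbb H$ by the Hahn–Banach theorem. Since $\|\cdot\|_I$ is bounded by the Hilbert norm, the extension is $\langle\psi,\cdot\rangle$ for some $\psi\in\mathbb H$. Lemma S.1 gives $\psi-\psi^*\in\mathcal N_k$.

Put $b_z=E(\psi_z^2\mid V)^{1/2}$. Take $g_\circ=\psi_\circ$ and $g_z=\psi_z(b_0+b_1)/b_z$, with $0/0=0$. Then $\langle\psi,g\rangle=\|g\|_I^2=\|\psi\|_*^2$. Therefore

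$$\underline{\mathcal R}(P)\ge\|\psi\|_*^2\ge\mathcal V_k(P).$$

For a fixed allocation, the proof below holds with $Eg_\circ^2+\sum_zE(\pi_zg_z^2)$ in place of $\|g\|_I^2$; see (S.5). The same duality argument with $g_z=\psi_z/\pi_z$ gives the second assertion of Theorem 1.

It remains to prove Proposition S.1. Constants in the next two subsections may depend on $P$, $g$ and the number $a$ below.

### S.1.2 The prior

Fix $a>0$ and let $|\theta|\le aT^{-1/2}$. Choose $\zeta>\beta/d$ with $2k\zeta<1$. Put $\epsilon=T^{-\zeta}$ and $\delta=1/\log T$.

Divide $[0,1]^d$ into cells of side $l=1/\lceil(T\log T)^{1/d}\rceil$, with centers $x_j$. Let

$$b(x)=\min\{1,\operatorname{dist}(x,\text{boundary of its cell})/(\delta l)\}.$$

Then $b(X)=1$ with probability $1-O(\delta)$.

Let $q_1,\dots,q_m$ be the members of $\mathcal Q$ occurring in the hidden part of $g$. Each cell receives a latent vector

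$$\omega=(u_0,u_1,v_0,v_1,w_1,\dots,w_m)\in[-\epsilon,\epsilon]^4\times[-\delta,\delta]^m.$$

Let $\lambda$ be the uniform law on this box. Write the ordinary part of $g$ as

$$c_X(X)+q_0+\sum_{|\nu|=1}\dot v(X)^\nu h_\nu^\dagger+\sum_\nu\dot s_\nu h_\nu^\dagger+\sum_z\big[\{\dot u_z(X)+\dot\gamma_zS(z)\}e_{z1}^\dagger+\dot\sigma_ze_{z2}^\dagger\big].$$

Here $Ec_X=0$, the function $\dot v$ takes values in $\mathbb R^2$, and $\dot s_\nu=0$ unless $\nu$ is $(2,0)$ or $(0,2)$.

Using the latent vector of the cell containing $X$, set

$$\bar v=b(X)v+\theta\dot v(X),\qquad\bar u_z=b(X)u_z+\theta\{\dot u_z(X)+\dot\gamma_zS(z)\}.$$

Define $Q$ by the following likelihood ratios, relative to $P$, for $X$, for $S\mid X$ and for $Y(z)\mid W$:

$$\Lambda^X=1+\theta c_X,\qquad\Lambda^S=1+\sum_\nu(\bar v^\nu+\theta\dot s_\nu)h_\nu^\dagger+\theta q_0+\sum_{i=1}^mw_iq_i,$$

$$\Lambda^z=1+\bar u_ze_{z1}^\dagger+(\bar u_z^2+\theta\dot\sigma_z)e_{z2}^\dagger .$$

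These have conditional mean one and tend uniformly to one.

We check that $Q\in\mathcal M_p$. By biorthogonality, the mean of $S$ given $X$ shifts by $\bar v$. Its covariance changes by the constant matrix $\theta\operatorname{diag}(\dot s_{(2,0)},\dot s_{(0,2)})$. The mean of $Y(z)$ given $W$ shifts by $\bar u_z$, which preserves partial linearity. When $p=2$, its variance changes by the constant $\theta\dot\sigma_z$. So the moment restrictions hold exactly.

Since $b$ vanishes on cell boundaries, the functions $bu_z$ and $bv_z$ have Hölder constant at most $2\epsilon(\delta l)^{-\beta}\to0$. The slack in Definition 1 now gives Condition 1. Thus, for large $T$, all these laws lie in any given neighborhood of $P$ in $\mathcal M_p$.

For an observation $O=(W,z,Y)$, write $\Lambda(\theta,\omega;O)=\Lambda^X\Lambda^S\Lambda^z$ and $g[O]=g_\circ(W)+g_z(W,Y)$. The function $\Lambda$ is a polynomial in $(\theta,\omega)$ with bounded degree and coefficients. At $\theta=0$ and $b=1$, the coefficients of the monomials

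$$v^\nu,\qquad u_z^r,\qquad u_z^rw_i,\qquad v^\nu u_z^r$$

are $h_\nu^\dagger$, $e_{zr}^\dagger$, $q_ie_{zr}^\dagger$ and $h_\nu^\dagger e_{zr}^\dagger$. These are the functions in (S.1). Consequently, where $b(X)=1$,

$$g[O]=\partial_\theta\Lambda(0,0;O)+\sum_\alpha c_\alpha(X)\,[\omega^\alpha]\Lambda(0,\cdot\,;O).\tag{S.2}$$

Here $[\omega^\alpha]$ extracts a coefficient, the sum is finite, and the $c_\alpha$ are Lipschitz. Each $\omega^\alpha$ has degree between 1 and $k$ in $(u,v)$ and at most 1 in $w$.

Let $\mathsf P_j$ be the Legendre polynomial of degree $j$, scaled so that $\frac12\int_{-1}^1\mathsf P_j(y)y^j\,dy=1$. With $\epsilon_i\in\{\epsilon,\delta\}$ the half-width of coordinate $i$, put

$$\Gamma_\alpha(\omega)=\prod_i\epsilon_i^{-\alpha_i}\mathsf P_{\alpha_i}(\omega_i/\epsilon_i).$$

The integral $\int\Gamma_\alpha\omega^{\alpha'}d\lambda$ vanishes unless $\alpha'\ge\alpha$ coordinatewise. It equals 1 if $\alpha'=\alpha$, and otherwise has absolute value at most $C\delta$. Hence every polynomial $F$ satisfies

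$$\Big|\int\Gamma_\alpha F\,d\lambda-[\omega^\alpha]F\Big|\le C\delta\,|F|_1,\tag{S.3}$$

where $|F|_1$ is the sum of the absolute values of its coefficients.

Let $G_j=\sum_\alpha c_\alpha(x_j)\Gamma_\alpha$. Then $\int G_j\,d\lambda=0$, and

$$|\theta G_j|\le CT^{-1/2}\epsilon^{-k}\delta^{-1}\to0.$$

Given $\theta$, draw the latent vectors independently, the one in cell $j$ from $(1+\theta G_j)\,d\lambda$.

### S.1.3 Information under an arbitrary design

The assignment probabilities cancel from likelihood ratios. After the latent vectors are integrated out, the likelihood ratio of the experiment relative to $P$ is therefore $\prod_jF_j$, where

$$F_j(\theta;O_1,\dots,O_n)=\int\prod_{i=1}^n\Lambda(\theta,\omega;O_i)\,(1+\theta G_j)\,d\lambda$$

and $O_1,\dots,O_n$ are the observations in cell $j$.

For large $T$ we have $F_j\ge2^{-n-1}$. The norm $|\cdot|_1$ is submultiplicative, so (S.3) gives $|\partial_\theta F_j|\le C^n$. For $n=1$, (S.2) and (S.3) give, uniformly,

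$$F_j=1+o(1),\qquad\partial_\theta F_j=g[O]+o(1)\quad\text{where }b(X)=1.\tag{S.4}$$

Let $\Delta_t$ be the increment of $\partial_\theta\log\prod_jF_j$ at stage $t$. These increments are martingale differences, so the Fisher information is $\mathcal I(\theta)=\sum_tE_\theta\Delta_t^2$.

Let $N_t$ count the earlier visits to the cell of $X_t$. Then $|\Delta_t|\le C^{N_t+1}$. Given $\theta$, the covariates are independent with bounded density, whatever the design. Since $Tl^d\to0$,

$$E_\theta(\Delta_t^2;N_t\ge1)\le\sum_{n\ge1}\frac{(CTl^d)^n}{n!}=o(1).$$

On unvisited cells, the predictive likelihood ratio is $F_j(\theta;O_t)$. Thus (S.4) yields

$$E_\theta(\Delta_t^2;N_t=0\mid\text{past})\le E_Pg_\circ^2+\sum_zE_P\{\pi_{z,t}(V)g_z^2\}+o(1)\le\|g\|_I^2+o(1),\tag{S.5}$$

where $\pi_{z,t}$ is the assignment rule given the past. Hence $\mathcal I(\theta)\le T\{\|g\|_I^2+o(1)\}$, uniformly over designs and $\theta$.

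Next,

$$\tau(Q)=E_P\big[\Lambda^X\Lambda^S\{\Lambda^1Y(1)-\Lambda^0Y(0)\}\big].$$

Given $\theta$, this is a sum of $l^{-d}$ independent terms of size $O(l^d)$. Its variance is $O(l^d)=o(1/T)$. By (S.4), its conditional mean $\bar\tau(\theta)$ satisfies, uniformly,

$$\bar\tau'(\theta)\to E\{(g_\circ+g_1)Y(1)-(g_\circ+g_0)Y(0)\}=\langle\psi^*,g\rangle.$$

Give $\theta$ the squared-cosine density on $[-aT^{-1/2},aT^{-1/2}]$, whose Fisher information is at most $10T/a^2$. The van Trees inequality (Gill and Levit, 1995) states that every estimator satisfies

$$E\{\hat\tau-\bar\tau(\theta)\}^2\ge\frac{\{E\bar\tau'(\theta)\}^2}{E\mathcal I(\theta)+10T/a^2}.$$

Replacing $\bar\tau(\theta)$ by $\tau(Q)$ changes the root mean squared error by $o(T^{-1/2})$. The maximum risk is at least the Bayes risk. Letting $T\to\infty$ and then $a\to\infty$ proves Proposition S.1. ∎

## S.2 Proof of Theorem 2

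Fix a candidate and put $\epsilon_n=L(M^2/n)^{\beta/d}$. Within a block, $m_S$ and $m_z$ vary by at most $C\epsilon_n$.

If $k=p+2$, there are no atoms and (7) is an unbiased average of independent terms. Otherwise $k\le3$. Our analysis of a candidate then uses only

$$M\to\infty,\qquad M\le\log n,\qquad\sqrt n\,\epsilon_n^{k+1}\to0.\tag{S.6}$$

Write $O_*(a_n)$ for a variable whose $L^q$ norm is at most $C_qa_n$ for every $q$, uniformly over $Q\in\mathcal M_p$. Define $o_*$ similarly. The constants do not depend on $L$. Put $\varrho_j=n^{-1/2}+\epsilon_n^j$. By (S.6),

$$\varrho_i\varrho_j=o(n^{-1/2})\qquad\text{if }i,j\ge1\text{ and }i+j>k.\tag{S.7}$$

### S.2.1 Block averages

Given $\mathbf X=(X_1,\dots,X_n)$, the blocks are fixed and the units are independent.

**Lemma S.2.** Let $A$ be any expression in $\mathbf X$ and five distinct units of a block, with $E(|A|^q\mid\mathbf X)\le C_qa^q$ for all $q$. Then

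$$\mathbb U(A)-E\{\mathbb U(A)\mid\mathbf X\}=O_*(an^{-1/2}).$$

If $A$ has conditional mean zero given $\mathbf X$ and any one unit, then $\|\mathbb U(A)\|_2\le Ca(nM)^{-1/2}$.

*Proof.* Reveal the units one at a time. The terms containing a given unit have total weight at most $5/n$, so each martingale increment is $O_*(a/n)$. Burkholder's inequality gives the first claim.

Under the second hypothesis, two terms are uncorrelated unless they share at least two units. Such pairs form a fraction $O(M^{-2})$ of the pairs in a block. The variance is therefore at most $Ca^2(n/M)(M/n)^2M^{-2}$. ∎

To each atom $A$ attach a triple $\varphi^A$ with one nonzero component, computed under $Q$. This component is $\{f-E(f\mid X)\}e_{z1}$ or $fe_{z2}$ for type I, $ch_\nu e_{zr}$ for type II, and $ch_\nu$ for type III.

**Lemma S.3.** At the true $\vartheta$, an atom of order $s$ satisfies $\mathbb U(A)=O_*(\varrho_s)$ and $|E\mathbb U(A)|\le C\epsilon_n^s$. If $s>k$ and $Q=Q_n\to P$, then

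$$\Big\|\mathbb U(A)-\frac1n\sum_{i=1}^n\Phi_i(\varphi^A)\Big\|_2=o(n^{-1/2}).$$

*Proof.* The conditional means in Section 2.3 give $|E(A\mid\mathbf X)|\le C\epsilon_n^s$. With Lemma S.2, this proves the first two claims.

Form $A^0$ by replacing $R$ with $\varepsilon_z$ and $S$ with $\xi$ in all differences. Then $E(A^0\mid\mathbf X)=0$. Lemma S.2, applied to $A-A^0$, gives

$$\mathbb U(A)-\mathbb U(A^0)=O_*(\epsilon_n^s+\epsilon_nn^{-1/2}).$$

We compute the mean of $A^0$ given $\mathbf X$ and one unit, using (1)–(3). Unless $A$ is of type I with $r=1$, the mean given unit $i$ is $\Phi_i(\varphi^A)$, and the mean given any other unit is zero. The second part of Lemma S.2 then proves the expansion. The leftover units contribute $O((nM)^{-1/2})$ in $L^2$.

For type I with $r=1$, let $\bar f_Q=E_Q(f\mid X)$. The mean given unit $i$ is $f(W_i)I_{z,i}\varepsilon_{z,i}$. The mean given unit $j$ is $-\bar f_Q(X_i)I_{z,j}\varepsilon_{z,j}$. After subtracting both, Lemma S.2 applies again.

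It remains to replace $\bar f_Q(X_i)$ by $\bar f_Q(X_j)$ in the second term. For any continuous $\tilde f$, the resulting mean squared error, multiplied by $n$, is at most

$$C\,E_Q(\bar f_Q-\tilde f)^2+C\max_{\text{cubes}}(\operatorname{osc}\tilde f)^2.$$

The oscillation tends to zero. Since $f$ is bounded and $Q\to P$ in total variation, $\bar f_Q\to\bar f_P$ in $L^2$. Taking $\tilde f$ close to $\bar f_P$ finishes the proof. ∎

### S.2.2 Estimating the finite-dimensional parameters

Let $D_z(Q)=E_Q\{c_z^\circ(X)h_{\nu_z}\xi_z\}$. Define a multiplier $\lambda_A$ and a reference atom $A^\circ$ from (6) as follows.

- If $\varphi^A=ae_{z1}$, take the reference atom for $\gamma_z$ and $\lambda_A=E(a\xi_z)/D_z$.
- If $A$ is of type I with $r=2$, take that for $\sigma_z^2$ and $\lambda_A=Ef$.
- If $A$ is of type III with $\xi^\nu=\xi_z^2$, take that for $s_z^2$ and $\lambda_A=Ec$.
- Otherwise, put $\lambda_A=0$.

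For an atom of order greater than $k$, the first case requires $k\le2$ and the next two require $k\le1$. In each of these cases, $A^\circ$ also has order greater than $k$.

**Lemma S.4.** The correction term in (7) equals

$$\chi(D(Q))\sum_A\{\mathbb U(A)-\lambda_A\mathbb U(A^\circ)\}+o_*(n^{-1/2}),$$

with all atoms evaluated at the true $\vartheta$. The leading term is read as zero when $\chi(D(Q))=0$.

*Proof.* **Slopes.** The equations for $s_z^2$ and $\sigma_z^2$ have slopes $-1+O(1/M)+O_*(n^{-1/2})$. The first slope is in fact $-1+O(1/M)$ surely, so $\hat s_z^2-s_z^2=O_*(\varrho_2)$.

If $\varphi^A=ae_{z1}$, then $E(\partial_{\gamma_z}A\mid\mathbf X)=-E(a\xi_z\mid X_i)+O(\epsilon_n)$. Lemma S.2 gives

$$\partial_{\gamma_z}\mathbb U(A)=-E(a\xi_z)+O(1/M)+O_*(\varrho_1).\tag{S.8}$$

In particular, $\hat D_z=D_z+O(1/M)+O_*(\varrho_1)$, where the $O(1/M)$ bound holds surely.

Since $\varrho_1=O(n^{-1/8})$, a fixed deviation of any slope from its limit has probability $O(n^{-q})$ for all $q$. Such events are negligible because $\hat\vartheta$ is bounded. If $\min_z|D_z|<\kappa_0/2$, then $\chi(\hat D)=0$ outside such an event, and the lemma follows. Assume from now on that $\min_z|D_z|\ge\kappa_0/2$.

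**Derivatives.** The conditional means in Section 2.3 and Lemma S.2 give:

1. $\partial_{s_a^2}\mathbb U(A)=O_*(\varrho_r)$ for type II.
2. $\partial_{\sigma_z^2}\mathbb U(A)=O_*(\varrho_{|\nu|})$ for type II.
3. $\partial_{\gamma_z}\mathbb U(A)=O_*(\varrho_1)$ whenever $r=2$.

For item 3, each term of the derivative contains one difference of $R$'s, whose mean given all the $W$'s is $O(\epsilon_n)$. All higher derivatives are $O_*(1)$.

**Rates.** By items 1 and 3, substituting the earlier estimates into an equation in (6) changes its value at the true unknown by $O_*(\varrho_1\varrho_2)$. Each estimation error therefore equals

$$-\{\mathbb U(A^\circ)+O_*(\varrho_1\varrho_2)\}/\text{slope},\tag{S.9}$$

outside a negligible event, which includes the event that clipping occurs. By Lemma S.3, all errors are $O_*(\varrho_2)$, and

$$\hat\gamma_z-\gamma_z=O_*(\varrho_{|\nu_z|+1}).$$

**Expansion.** Expand the polynomial $\mathbb U(A)$ around the true $\vartheta$. By (S.7), the following terms are $o_*(n^{-1/2})$.

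- Terms of degree at least two are $O_*(\varrho_2^2)$, and $4>k$.
- Item 1 occurs only if $|\nu|=2$ and contributes $O_*(\varrho_2\varrho_r)$. Here $2+r$ is the order of $A$.
- Item 2 occurs only if $r=2$ and contributes $O_*(\varrho_2\varrho_{|\nu|})$. Here $2+|\nu|$ is the order of $A$.
- Item 3 contributes $O_*(\varrho_1\varrho_{|\nu_z|+1})$, and $|\nu_z|+2>k$.

The remaining linear terms are exactly the three cases defining $\lambda_A$. Their derivatives are $-E(a\xi_z)$, $-Ef$ and $-Ec$, up to $o_*(1)$. In these cases $k\le2$, so the remainder in (S.9) is negligible and $\mathbb U(A^\circ)=O_*(n^{-1/2})$. They contribute $-\lambda_A\mathbb U(A^\circ)+o_*(n^{-1/2})$.

Finally, $\chi$ is Lipschitz, so $\chi(\hat D)=\chi(D)+o_*(1)$. ∎

Lemmas S.3 and S.4 show that every candidate satisfies

$$\sup_Qn^2E_Q(\hat\tau_n-\tau)^4=O(1),\qquad\sup_Q\sqrt n\,|E_Q\hat\tau_n-\tau|\to0.\tag{S.10}$$

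Now let $Q_n\to P$, with $P$ regular. Total variation convergence and Condition 1(3) imply convergence of the regression functions in every $L^q$. The parameters $\vartheta$ and $D_z$ also converge, using $s_z^2(P)>0$ for $\gamma_z$. If $\chi(D(P))=1$, or if the candidate has no atoms, it follows that

$$n\operatorname{var}_{Q_n}(\hat\tau_n)\to\operatorname{var}_P\Big[\text{AIPW summand in (7)}+\sum_A\Phi(\varphi^A-\lambda_A\varphi^{A^\circ})\Big].\tag{S.11}$$

The infimum of these limits over candidates is at most $\mathcal V_k(P)$. To see this, take $\pi$ and $\varphi\in\mathcal N_k$ with $\ell(\pi,\psi^*+\varphi)$ close to $\mathcal V_k(P)$. Mixing $\pi$ slightly with $1/2$ bounds it away from 0 and 1 at arbitrarily small cost.

If $k\le p+1$, choose instruments with $D_z(P)\ne0$. For $k\le1$, the instrument $\xi_z$ works. For larger $k$, skewness supplies one. Take $\kappa_0$ small enough that $\chi(D(P))=1$.

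Approximate $\pi$, the $\mu_z$ and the coefficients of $\varphi$ in $L^2(P)$ by clipped rational polynomials. By Definition 2, only atoms of order greater than $k$ are needed. By (5), the total multiplier of each reference atom tends to zero. The right side of (S.11) therefore tends to $\ell(\pi,\psi^*+\varphi)$.

Candidates without atoms similarly approach $\varsigma_*^2(P)$, with no need for skewness.

### S.2.3 Selecting a candidate

Let $v_j(Q)=n\operatorname{var}_Q(\hat\tau_n^{(j)})$ for candidate $j$. By (S.10), its scaled sample variance over $R$ batches has mean absolute error at most $C_jR^{-1/2}$. Hence the selected index $\hat\jmath$ satisfies

$$Ev_{\hat\jmath}\le\min_{j\le N}v_j+C_N'R^{-1/2}.$$

The last $J$ batches are independent given the selection. Therefore

$$T\,E_Q(\hat\tau-\tau)^2\le\frac T{nJ}\Big\{\min_{j\le N}v_j(Q)+C_N'R^{-1/2}\Big\}+T\max_{j\le N}\big(E_Q\hat\tau_n^{(j)}-\tau\big)^2.$$

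For fixed $N,R,J$, the first factor tends to $1+NR/J$. The last term tends to zero uniformly, by (S.10).

For each $N$, choose $R_N$, then $J_N$, and then $T_N>T_{N-1}$ so large that, for all $T\ge T_N$ and all $Q$, we have $n\ge N$ and

$$T\,E_Q(\hat\tau-\tau)^2\le(1+1/N)\min_{j\le N}v_j(Q)+1/N.$$

Algorithm 1 uses the largest $N$ with $T_N\le T$. By (S.11), along any sequence with $T\to\infty$ and $Q_T\to P$, the upper limit of its normalized risk is at most the bounds claimed. This proves Theorem 2. ∎

## S.3 Proof of Theorem 3 and verification of the examples

Part 1 follows from Theorems 1 and 2 with $k=p+2$. For part 2 we use the following surrogate law.

Let $X$ be uniform, and let $\kappa$ be a continuous function with $|\kappa|\le1/2$. Given $X$, let $U\in\{\pm1,\pm2,\pm3\}$ have probabilities $\{1+\kappa(X)o(u)\}/6$. Here $o$ is odd, with $o(1)=1$, $o(2)=-1/2$ and $o(3)=0$. Let $H$ be an independent uniform sign, and put

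$$S=\xi=(U,H/U),\qquad m_0=m_1=0.$$

Then $E(\xi\mid X)=0$, and the even moments of $U$ do not depend on $X$. Thus (1) holds. Moreover,

$$h_{(1,1)}=H,\qquad E(H\xi_0\mid X)=0,\qquad E(H\xi_1\mid X)=E(\xi_0\xi_1^2\mid X)=\kappa(X)/4.$$

The law is skewed whenever $\kappa\not\equiv0$.

The matrix $E(hh^\top\mid X)$ is uniformly nonsingular. Indeed, suppose a quadratic polynomial in $\xi$ vanishes on the twelve support points. Its part odd in $H$ is a combination of $1$ and $1/U$. Its even part is a combination of $1,U,U^2,U^{-2}$. Both vanish at six values of $U$, so all coefficients are zero. Each support point has conditional probability at least $1/24$.

In the two examples, take $\kappa\not\equiv0$ with $E\kappa=0$. Let $\zeta$ be uniform on $[-\sqrt3,\sqrt3]$, independent of $W$.

**Example 1 ($p=2$).** The variable equal to $2$ with probability $1/5$ and to $-1/2$ otherwise has mean zero and variance one. It satisfies $y=\frac23(y^2-1)$. Add a small independent uniform variable and standardize. This gives $\zeta_0$, independent of $W$, with

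$$E\{\zeta_0-\tfrac23(\zeta_0^2-1)\}^2\le t^2.$$

Put $\varepsilon_0=H\zeta_0$ and $\varepsilon_1=t\zeta$. Choose $\gamma_0=\gamma_1>0$ so that $E(\psi_\circ^*)^2=t^2$. For small $t$ and large $K$ this law is regular, and $\varsigma_*^2=(1+t)^2+t^2$.

The triple whose only nonzero component is $\varphi_0=\frac23He_{02}$ lies in $\mathcal N_3$. It gives

$$\psi_0^*+\varphi_0=-H\{\zeta_0-\tfrac23(\zeta_0^2-1)\},\qquad\mathcal V_3\le\ell(1/2,\psi^*+\varphi)\le5t^2.$$

For any $\varphi\in\mathcal N_0$, the symmetry of $\varepsilon_1$ gives $E(\psi_1^*+\varphi_1)^2\ge t^2E(1+a_{11})^2\ge t^2$. Since $\pi^*=t/(1+t)$, Theorem 1 with $k=0$ yields $\underline{\mathcal R}_{\pi^*}\ge t(1+t)$.

**Example 2 ($p=1$).** Put $(\varepsilon_0,\varepsilon_1)=(\zeta,t\zeta)$ if $H=1$, and $(t\zeta,\zeta)$ if $H=-1$. The triple $\varphi=(0,H\varepsilon_0,H\varepsilon_1)$ lies in $\mathcal N_2$, because $E\kappa=0$. It gives

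$$\psi_0^*+\varphi_0=-(1-H)\varepsilon_0,\qquad\psi_1^*+\varphi_1=(1+H)\varepsilon_1.$$

With $\gamma_z$ as in Example 1 and $\pi=1/2$, we get $\mathcal V_2\le9t^2$, while $\varsigma_*^2\ge1$.

The values in the Introduction refer to $\gamma_z=0$ and $V=W$. Then (4) gives $\varsigma_*^2=(1+t)^2$ and $\mathcal V_2\le4t^2$. Conversely, every $\varphi\in\mathcal N_0$ satisfies

$$\|\psi^*+\varphi\|_*^2\ge t^2E(|1-a_{01}|+|1+a_{11}|)^2\ge4t^2.$$

For $\beta>\beta_p$, part 2 of Theorem 3 now follows from Theorem 2 with $k=p+1$, by taking $t$ small.

**The critical value $\beta=\beta_p$.** Let $k=p+1$. The example laws have $m_S=m_{Y,z}=0$, so they are regular for every $L>0$. We claim that

$$\limsup_{L\downarrow0}\overline{\mathcal R}(P)\le\mathcal V_k(P).\tag{S.12}$$

Fix a candidate with limit $v$ in (S.11). Run it on the whole sample with the fixed block size $M=\lceil\log(1/L)\rceil$.

Suppose $\overline{\mathcal R}(P)>v+\eta'$ along some $L_i\to0$, with $\eta'>0$. Then there are $n_i\ge e^{M_i}$ and $Q_i\to P$, with Hölder constant $L_i$, at which this candidate has normalized risk above $v+\eta'$. But

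$$\sqrt{n_i}\,\epsilon_{n_i}^{k+1}=L_i^{k+1}M_i\to0,$$

so (S.6) holds along this sequence. This contradicts (S.10) and (S.11), and proves (S.12).

Thus part 2 holds for some small Hölder constant $L'$. Multiplying $S$ and the $Y(z)$ by $L/L'$ changes that constant to $L$ and rescales $K$. It preserves $B$, the $\gamma_z$ and all ratios of risks. ∎

## S.4 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Let $X$ be uniform, with first coordinate $X^{(1)}$. Let $X,\xi_0,\xi_1$ be independent, where each $\xi_z$ is bounded and centered, has a density, and has nonzero third moment. Set all regression functions and the $\gamma_z$ to zero. Put

$$g=\xi_0\xi_1+\xi_0+X^{(1)}-\tfrac12.$$

Start from the law with masses $1/4$ at $0$, $1/3$ at each of $\pm1$, and $1/24$ at each of $\pm2$. Give $\varepsilon_z$ the conditional density $1+tg(W)(y^3-2y)/2$ relative to it. The first four conditional moments are $0,1,tg,2$. For small $t$ the resulting law is regular and skewed.

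Let $\mathcal A_k$ and $\mathcal C_k$ be the closed subspaces allowed for $a_{z1}$ and $a_{z2}$ in Definition 2. Up to an overall sign, arm $z$ minimizes

$$F(a,b)=E\{(1+a)^2+2tg(1+a)b+b^2\}\qquad\text{over }\mathcal A_k\times\mathcal C_k.$$

The value $\mathcal V_k^{1/2}$ is the sum of the square roots of the two minima. For small $t$, the function $F$ is strongly convex. Writing $\Pi$ for orthogonal projection, its first-order conditions give

$$b=-t\,\Pi_{\mathcal C_k}g+O(t^3),\qquad a=t^2\,\Pi_{\mathcal A_k}(g\,\Pi_{\mathcal C_k}g)+O(t^4).$$

For small $t$, this unique minimizer is infeasible at level $k+1$:

- For $k=0$, $\Pi_{\mathcal A_0}g^2$ has degree four in $\xi$, so it is not in $\mathcal P_1$.
- For $k=1$, $\Pi_{\mathcal C_1}g=g\notin\mathcal P_1$.
- For $k=2$, $\Pi_{\mathcal C_2}g=\xi_0\xi_1+\xi_0\notin\mathcal P_2$.
- For $k=3$, $\Pi_{\mathcal C_3}g\ne0$, because $E(g\xi_0\xi_1)>0$.

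Hence each inequality is strict. ∎

**Proof of Proposition 2.** Let $P_\kappa$ have the surrogate law of Section S.3 with constant $\kappa$, and $\gamma_z=0$. Put $\varepsilon_0=t\zeta$. Put $\varepsilon_1=t\zeta$ if $H=1$ and $\varepsilon_1=\zeta$ otherwise. The value $\varsigma_*^2\ge1/2$ does not depend on $\kappa$.

Under $P=P_0$ the surrogate errors are symmetric, and $(0,0,H\varepsilon_1)\in\mathcal N_2$. Hence $\mathcal V_2(P)\le(1+\sqrt2)^2t^2$.

Now let $\kappa\ne0$. Every $a\in\mathcal P_2$ satisfies $Ea=0$ and $E(a\xi_1)=(\kappa/4)E(aH)$. Thus (5) forces $E(a_{11}H)=0$. The conditional variance of $\varepsilon_1$ is affine in $H$, so

$$E\{(1+a_{11})^2\varepsilon_1^2\}\ge E\varepsilon_1^2.$$

The control arm is homoskedastic and cannot be improved either. Therefore $\mathcal V_2(P_\kappa)=\varsigma_*^2$, and Theorem 1 gives $\underline{\mathcal R}(P_\kappa)\ge\varsigma_*^2$.

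Every neighborhood of $P$ contains a neighborhood of some $P_\kappa$ with $\kappa\ne0$. Hence $\underline{\mathcal R}(P)\ge\varsigma_*^2$. Theorem 2 gives the reverse inequality for $\overline{\mathcal R}(P)$. Taking $t$ small completes the proof. ∎
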